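# Cutting LIMIDs Short

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Lauritzen and Nilsson that an extremal decision node in a finite limited memory influence diagram (LIMID) has an optimum policy, which can be found by optimizing against the uniform strategy. It follows that a soluble LIMID is solved by one cycle of Single Policy Updating, started at the uniform strategy and run backwards through an exact solution ordering.

The proof cuts the arcs leaving the family of the decision node and factorizes one sum. It uses no conditional independence and no outside result. Short further arguments show that arcs from non-requisite parents can be removed without loss of utility or solubility, and that the minimal reduction is unique.

**Key words:** d-separation; extremal decision node; influence diagram; optimal strategies; single policy updating; soluble LIMID.

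## 1 Introduction

This article concerns the central result of Lauritzen and Nilsson (2000, 2001), which gives a graphical condition under which a decision problem with limited memory can be solved one decision at a time. The result is Theorem 5 of the version from 2000, hereafter LN. It says that a policy for an extremal decision node which is best when all other decisions are made uniformly at random remains best however they are made.

The proof in LN first characterizes best policies through conditional expectations, in their Lemmas 1 and 6. It then conditions on the families of all decision nodes and invokes the global directed Markov property (Verma and Pearl 1990; Lauritzen *et al.* 1990). Koller and Milch (2003) weaken the hypothesis, building on the criterion of Geiger *et al.* (1990) for a conditional probability to be unaffected by a given probability table. Both arguments rest on a soundness theorem for d-separation, and both must attend to conditioning events of probability zero.

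Here we factorize the expected utility itself. The part that a decision can affect is a sum of products of two terms. One is a non-negative weight which does not involve the action chosen. The other, at an extremal node, involves none of the other policies. These policies can therefore change the weights, but not the ranking of the actions. The only fact about probability that we need is that a distribution sums to one, and we never divide.

The ingredients have precedents. Splitting a product over an ancestral set is the device by which Lauritzen *et al.* (1990) prove the Markov property. Deleting outgoing arcs instead of moralizing is the test for d-separation in Darwiche (2009, Chapter 4); our Lemma 1 is one half of that test, and we prove it. The closest earlier argument is the decomposition into 'tail' and 'body', used by Zhang *et al.* (1994) for stepwise-decomposable networks and by Zhang (1998) for diagrams with no forgetting. That decomposition uses separation in the moral graph of the whole diagram, which extremality does not imply (Example 2). Our contribution is to combine these ideas into a direct proof of the full theorem.

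Section 2 contains the definitions and Section 3 the proof. Section 4, which that proof does not need, derives Theorems 3, 4 and 6 of LN without the graphoid axioms. We do not treat the algorithms of LN for message passing or for computing reductions.

## 2 Describing LIMIDs

All notions in this section are those of LN.

### 2.1 Diagrams and strategies

A LIMID $\mathcal L$ is a finite directed acyclic graph with chance nodes $\Gamma$, decision nodes $\Delta$ and childless value nodes $\Upsilon$. We put $V=\Gamma\cup\Delta$, write $\mathrm{pa}(n)$ for the parents of $n$, and call $\mathrm{fa}(n)=\mathrm{pa}(n)\cup\{n\}$ its family. Each $n\in V$ has a finite state space $\mathcal X_n$. Each chance node $r$ carries a probability table $p_r(x_r\mid x_{\mathrm{pa}(r)})$, in which zeros are allowed. Each value node $u$ carries a real function $U_u(x_{\mathrm{pa}(u)})$.

A *policy* for $d\in\Delta$ is a probability table $\delta_d(x_d\mid x_{\mathrm{pa}(d)})$, and a *strategy* $q$ consists of a policy for every decision node. When $q$ is given we also write $p_d$ for $\delta_d$. The joint distribution and the expected utility are then

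$$f_q=\prod_{n\in V}p_n,\qquad \mathrm{EU}(q)=\sum_{x_V}f_q\sum_{u\in\Upsilon}U_u .$$

If $B\subseteq V$ contains the parents of all its members, then

$$\sum_{x_{V\setminus B}}f_q=\prod_{n\in B}p_n. \tag{1}$$

Indeed, sum out the variables outside $B$, children before parents. When its turn comes, each variable occurs only in its own table, which sums to one.

The *uniform strategy* $\bar q$ has $\delta_d=1/|\mathcal X_d|$ for all $d$. For a policy $\delta$ at $d$, we let $\delta*q$ be $q$ with its policy at $d$ replaced by $\delta$.

**Definition 1** A policy $\delta$ at $d$ is a *local maximum policy* for $q$ if it maximizes $\mathrm{EU}(\delta*q)$, and an *optimum policy* if it does so for every $q$. A strategy $q$ is a *local maximum* if each of its policies is a local maximum policy for $q$, and a *global maximum* if it maximizes $\mathrm{EU}$.

### 2.2 Separation and solubility

A *trail* is a sequence of distinct nodes in which consecutive nodes are joined by an arc of either direction. An interior node is a *collider* if both its arcs on the trail point into it. A trail with ends outside $S$ is *active given $S$* if every collider is in $S$ or has a descendant in $S$, and no other node of the trail is in $S$. Thus d-separation is the absence of active trails.

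For a decision node $d$, let $D(d)$ be the set of value nodes which are descendants of $d$, and put

$$R(d)=\{a\in V\setminus\{d\}:\text{ some trail from $a$ to $D(d)$ is active given }\mathrm{fa}(d)\setminus\{a\}\}.$$

**Definition 2** A decision node $d$ is *extremal* if $\mathrm{fa}(d)$ d-separates $D(d)$ from the families of the other decision nodes, that is, if

$$\mathrm{fa}(e)\cap\bigl(R(d)\setminus\mathrm{fa}(d)\bigr)=\emptyset \tag{2}$$

for every $e\in\Delta\setminus\{d\}$.

**Definition 3** An ordering $d_1,\dots,d_k$ of $\Delta$ is an *exact solution ordering* if each $d_i$ is extremal once $d_{i+1},\dots,d_k$ are made into chance nodes. Equivalently, (2) holds for $d=d_i$ and $e=d_j$ whenever $j<i$. A LIMID with such an ordering is *soluble*.

## 3 Optimal strategies within LIMIDs

Fix a decision node $d$ and write $F=\mathrm{fa}(d)$ and $D=D(d)$.

### 3.1 Cutting the diagram

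Let $A$ consist of $d$, the nodes of $D$, and all their ancestors. For $S\subseteq V$, let $\mathcal A_S$ be the graph obtained by restricting $\mathcal L$ to $A$ and deleting every arc which leaves a node of $S$.

**Lemma 1** *If $a\notin S$ and $\mathcal A_S$ contains a trail from $a$ to $D$, then $\mathcal L$ contains a trail from $a$ to $D$ which is active given $S$.*

**Proof:** Since $D$ is not empty, every node of $A$ has a directed path to $D$ within $A$, possibly of length zero. Call the node *free* if some such path survives in $\mathcal A_S$. A node which is not free is in $S$ or has a descendant in $S$.

Follow the given trail until its first free node, and continue from there along a directed path to $D$ in $\mathcal A_S$. The nodes of this path are free and the earlier ones are not, so no node is repeated. Every collider is among the earlier nodes, and so is in $S$ or has a descendant in $S$. Every other interior node has an outgoing arc in $\mathcal A_S$, and so is outside $S$. □

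Now cut at $F$. Let $K$ be the union of the connected components of $\mathcal A_F$ which meet $D$, and let $J=A\setminus K$. The only value nodes in $A$ are those of $D$, so $J\subseteq V$. The node $d$ is isolated in $\mathcal A_F$, so $d\in J$.

### 3.2 Factorizing the expected utility

Write $y=x_{\mathrm{pa}(d)}$ for the observation, $z=x_d$ for the action, and $U_D=\sum_{u\in D}U_u$. For a strategy $q$ put

$$w_q=\sum_{x_{J\setminus F}}\ \prod_{n\in J\setminus\{d\}}p_n,\qquad Q_q=\sum_{x_{(K\cap V)\setminus F}}U_D\prod_{n\in K\cap V}p_n. \tag{3}$$

**Lemma 2** *The sum $w_q$ is a function of $y$ alone, $Q_q$ is a function of $(y,z)$, and there is a constant $c_q$ such that every policy $\delta$ at $d$ satisfies*

$$\mathrm{EU}(\delta*q)=c_q+\sum_y w_q(y)\sum_z\delta(z\mid y)\,Q_q(y,z). \tag{4}$$

**Proof:** A parent of a node $n\in A$ is either in $F$ or in the same component of $\mathcal A_F$ as $n$. Hence the factors in $w_q$ involve only variables in $J\cup F$, and those in $Q_q$ only variables in $K\cup F$. Both sums are thus functions of $x_F=(y,z)$. By acyclicity, a child of $d$ in $A$ has a directed path to $D$ which avoids $F$, so it belongs to $K$. Hence $z$ does not occur in $w_q$.

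By (1) with $B=A\cap V$, the expectation of $U_D$ under $\delta*q$ is

$$\sum_{x_{A\cap V}}\delta(z\mid y)\Bigl(\prod_{n\in J\setminus\{d\}}p_n\Bigr)\Bigl(U_D\prod_{n\in K\cap V}p_n\Bigr).$$

Once $(y,z)$ is fixed, the two brackets have no variable in common and can be summed separately. This gives the double sum in (4).

A value node $u\notin D$ does not have $d$ among its ancestors. By (1) applied to these ancestors, the expectation of $U_u$ does not involve $\delta$. Let $c_q$ be the sum of these expectations. □

### 3.3 Optimum policies

We can now prove the main theorem.

**Theorem 1 (LN, Theorem 5)** *An extremal decision node $d$ has an optimum policy, and every local maximum policy for the uniform strategy at $d$ is an optimum policy.*

**Proof:** Suppose $K$ contains a decision node $e$, necessarily different from $d$. If $e\notin F$, let $a=e$. If $e\in F$, then no arc of $\mathcal A_F$ leaves $e$, so a trail from $e$ to $D$ in $\mathcal A_F$ goes first to a parent $a\notin F$. In both cases $a\in\mathrm{fa}(e)$ and $a\in K\setminus F$. Lemma 1 with $S=F$ gives $a\in R(d)$, contrary to (2).

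Thus $K$ contains no decision node, and $Q_q=Q$ does not depend on $q$. As $w_q\ge0$, formula (4) shows that $\delta$ is a local maximum policy for $q$ if and only if

$$\delta(\cdot\mid y)\text{ is concentrated on the maximizers of }Q(y,\cdot)\text{ whenever }w_q(y)>0. \tag{5}$$

Choosing a maximizer for every $y$ therefore gives an optimum policy.

Finally, a positive term of the sum $w_q(y)$ stays positive when its policies are replaced by uniform ones. So $w_q(y)>0$ implies $w_{\bar q}(y)>0$, and (5) for $\bar q$ implies (5) for every $q$. □

### 3.4 Soluble LIMIDs

A step of *Single Policy Updating* replaces one policy of the current strategy by a local maximum policy for that strategy. The usual backward induction, as in LN, gives the following.

**Corollary 1** *Let $d_1,\dots,d_k$ be an exact solution ordering. Updating $d_k,\dots,d_1$ once each, in this order and starting from $\bar q$, produces a global maximum strategy, however ties are broken.*

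**Proof:** Let $\hat\delta_i$ be the policy chosen at $d_i$ and $\hat q$ the final strategy. Let $\mathcal L_i$ be the LIMID in which $d_{i+1},\dots,d_k$ are chance nodes with tables $\hat\delta_{i+1},\dots,\hat\delta_k$. Then $\hat\delta_i$ is a local maximum policy for the uniform strategy of $\mathcal L_i$, and so an optimum policy in $\mathcal L_i$ by Theorem 1.

Given any strategy $q$, replace its policies by $\hat\delta_k,\dots,\hat\delta_1$ in turn. No replacement lowers the expected utility, so $\mathrm{EU}(q)\le\mathrm{EU}(\hat q)$. □

**Example 1 (PIGS)** The pig breeding problem of LN has health states $h_i$, tests $t_i$ and treatments $d_i$. Its arcs are $h_i\to t_i\to d_i\to h_{i+1}$, $h_i\to h_{i+1}$ and $d_i\to u_i$ for $i=1,2,3$, together with $h_4\to u_4$. Take $d=d_3$.

If arcs are added so that all earlier tests and treatments are remembered, the cut isolates every decision node. Then $J=\{d_1,d_2,d_3\}$, and the earlier policies enter the double sum in (4) only through $w_q=\delta_{d_1}\delta_{d_2}$. Without these arcs, the path $d_2\to h_3\to h_4\to u_4$ survives the cut, and $\delta_{d_2}$ is a factor in $Q_q$. □

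**Example 2** Consider $d\to u_1\leftarrow r\to u_2\leftarrow e$, with decision nodes $d,e$ and chance node $r$. The node $d$ is extremal. Its parent set is empty and does not separate it from $e$ in the moral graph of the whole diagram, so the decomposition into tail and body does not apply. Our construction discards $u_2$ and $e$, and gives $K=\{r,u_1\}$. □

## 4 Reduction within LIMIDs

**Definition 4** A parent $a$ of a decision node $d$ is *non-requisite* if $a\notin R(d)$, and the arc $a\to d$ is then called *removable*. A *reduction* of $\mathcal L$ results from deleting arcs one at a time, each being removable when it is deleted. A LIMID without removable arcs is *minimal*.

### 4.1 Non-requisite parents

Formula (4) holds at every decision node, extremal or not. It also explains why non-requisite parents can be ignored.

**Theorem 2 (LN, Theorem 3)** *If $a$ is a non-requisite parent of $d$, then every strategy $q$ has a local maximum policy at $d$ which does not depend on $x_a$.*

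**Proof:** If $x_a$ occurs in the expression (3) for $Q_q$, then $a$ is in $K$ or is a parent of a node in $K$. In either case $\mathcal A_{F\setminus\{a\}}$ contains a trail from $a$ to $D$, and Lemma 1 gives $a\in R(d)$, a contradiction. So $Q_q$ does not depend on $x_a$.

For each $y$, choose the first maximizer of $Q_q(y,\cdot)$ in a fixed ordering of $\mathcal X_d$. By (4) this policy is as required. □

**Corollary 2** *A local or global maximum strategy for a reduction of $\mathcal L$ has the same property in $\mathcal L$.*

**Proof:** It suffices to treat the deletion of one arc $a\to d$. By Theorem 2, any strategy of $\mathcal L$ can be turned into a strategy of the reduction, with no smaller expected utility, by changing only its policy at $d$. This proves the global statement and excludes local improvements at $d$. At the other decision nodes the two LIMIDs admit the same policies. □

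### 4.2 Minimal LIMIDs

The two remaining theorems follow from one monotonicity property. Primes refer to the reduced diagram.

**Lemma 3** *If $\mathcal L'$ is obtained from $\mathcal L$ by deleting a removable arc $a\to e$, then $R'(d)\subseteq R(d)$ for every decision node $d$.*

**Proof:** Let $b\in R'(d)$, and let $\tau$ be a trail from $b$ to $D'(d)\subseteq D(d)$ which is active in $\mathcal L'$ given $\mathrm{fa}'(d)\setminus\{b\}$. It is active in $\mathcal L$ given the same set, which settles the case $d\ne e$.

If $d=e$, this set is $\mathrm{fa}(e)\setminus\{a,b\}$. Observe that an active trail stays active when a node not on it is added to the conditioning set. If $a$ were on $\tau$, the part of $\tau$ from $a$ onwards would avoid $b$ unless $b=a$. It would thus be active given $\mathrm{fa}(e)\setminus\{a\}$, contrary to $a\notin R(e)$. So $a$ is not on $\tau$, and $\tau$ is active given $\mathrm{fa}(e)\setminus\{b\}$. □

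**Theorem 3 (LN, Theorem 4)** *Every LIMID has exactly one minimal reduction.*

**Proof:** We use the diamond argument of Newman (1942), by induction on the number of arcs. There is nothing to prove if $\mathcal L$ is minimal. Otherwise the minimal reductions of $\mathcal L$ are those of the diagrams $\mathcal L-\alpha$ with $\alpha$ removable, and each of these has exactly one.

If $\alpha$ and $\beta$ are distinct removable arcs, Lemma 3 shows that $\mathcal L-\alpha-\beta$ is a reduction of both $\mathcal L-\alpha$ and $\mathcal L-\beta$. Their minimal reductions therefore coincide. □

**Theorem 4 (LN, Theorem 6)** *An exact solution ordering for $\mathcal L$ is also one for every reduction of $\mathcal L$. In particular, reductions of soluble LIMIDs are soluble.*

**Proof:** Delete a removable arc $a\to e$. No family grows, and by Lemma 3 no set $R(d)$ grows. The only change to a family is that $a$ leaves $\mathrm{fa}(e)$, and $a\notin R(e)$. Hence no set $R(d)\setminus\mathrm{fa}(d)$ grows, and every instance of (2) that held before still holds. □

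Consequently, for a soluble LIMID the cycle in Corollary 1 may be run on the minimal reduction, and the result is a global maximum strategy for the original diagram.

## 5 Perspectives

The proof of Theorem 1 uses only two consequences of its hypotheses: the policies of $\bar q$ are strictly positive, and $K$ contains no decision node. Any strictly positive strategy can therefore replace $\bar q$.

Extremality can likewise be replaced by the weaker condition of Koller and Milch (2003), that a new parent attached to any decision node $e\ne d$ would be d-separated from $D$ by $F$. For if $e$ were in $K$, Lemma 1 applied to the enlarged diagram would give an active trail from that new parent to $D$. The same proof thus gives the conclusion of Theorem 1 under their condition.
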